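# Wider Embeddings Need Fewer Users in Private Model Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study personalized classification under user-level differential privacy (DP). Each of $n$ users holds $m$ examples from its own distribution, and the users' classifiers have margin $\rho$ and lie in a common $k$-dimensional subspace. Snedeker, Zhou and Bassily publish an embedding with $k$ columns and obtain a dimension-independent privacy term $k/(n\epsilon\rho^2)$. We ask whether $k$ is the right number of columns, and show that it is not. Their term is optimal under pure DP, and also for $k$ columns under approximate DP when $\rho\lesssim1/k$. With $p$ columns, where $k^2\le p\le m\le\rho^{-2}$, the optimal realizable error under approximate DP is
$$\frac km+\frac{k}{n\epsilon\rho^2\sqrt p},$$
capped at one and up to logarithmic factors. So publishing more parameters reduces the cost of privacy, and at $p=m$ no billboard algorithm does better. We also give a polynomial-time algorithm with the same privacy term and with $\sqrt k/\rho$ in place of $k$ in the first term. It publishes a Johnson–Lindenstrauss matrix with a learned covariance.

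## 1 Introduction

In model personalization, users who have too little data to learn alone pool their data to learn a shared embedding. Each user then fits a small head on top of it. Everyone sees the embedding, so it must protect each user's entire dataset. This limits how much one user can contribute, and collaboration pays off only when there are enough users.

Snedeker, Zhou and Bassily [SZB25] showed that, for classification with a margin, the number of users need not grow with the ambient dimension $d$. Suppose user $i$ has a classifier $Uv_i$ of margin $\rho$, where $U\in\mathbb R^{d\times k}$ is shared, and put $D=\rho^{-2}$. They combine a Johnson–Lindenstrauss (JL) transform with the exponential mechanism to publish a $d\times k$ matrix. Its error exceeds the best margin loss by $\widetilde O(kD/(n\epsilon)+\sqrt{D/m})$.

That matrix need not be orthonormal, but it keeps the *width* (number of columns) of $U$. The choice looks forced: extra columns give the server more parameters to protect and each user more parameters to fit. In this work we ask **how wide a private shared embedding should be**. We find that it should be about as wide as the users' samples allow, even when $k$ is constant.

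### 1.1 Contributions

The table gives the error on realizable instances when $m\le D$, the regime in which users cannot learn alone. Errors are capped at $1$, and logarithmic factors are omitted from both rates and conditions.

| What is published | Privacy | Error | Status |
|---|---|---|---|
| width $k$ [SZB25] | pure | $\sqrt{D/m}+kD/(n\epsilon)$ | upper bound |
| anything | pure | $k/m+kD/(n\epsilon)$ | optimal |
| width $k$ | approximate | $k/m+kD/(n\epsilon)$ | optimal if $D\ge k^2$ |
| width $p\le m$ | approximate | $k/m+kD/(n\epsilon\sqrt p)$ | optimal if $p\ge k^2$ |
| anything | approximate | $k/m+kD/(n\epsilon\sqrt m)$ | optimal if $m\ge k^2$ |
| width $m$, in polynomial time | approximate | $\sqrt{kD}/m+kD/(n\epsilon\sqrt m)$ | upper bound |

**A trade-off between width and users:** We construct embeddings whose privacy term falls as the square root of their width (Theorem 6). The users' feature distributions are arbitrary and unrelated, and no diversity of the heads is assumed. The guarantee extends to non-realizable data through the hinge loss.

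**A polynomial-time algorithm:** We learn a covariance matrix by convex programming and publish Gaussian vectors with that covariance (Theorem 8). The privacy term is optimal for every $k$. For constant error each user needs $\widetilde O(\sqrt{kD})$ examples, compared with $D$ for learning alone.

**Matching lower bounds:** Our lower bounds for a given width hold however many examples each user has (Theorem 10). We also prove lower bounds for arbitrary billboard algorithms. These give the minimax rate for all parameters under pure DP, and for $k^2\le\min\{m,D\}$ under approximate DP (Corollary 11).

One range remains open. When $\min\{p,m\}$ lies between $k$ and $\min\{k^2,\sqrt{kD}\}$, our bounds on the number of users differ by a factor of at most $\widetilde O(\sqrt k)$.

### 1.2 Related Work

**Private personalization:** The closest work is [SZB25, Section 4]. The regression results in [JRSST21, SYKHS23, SZB25] assume isotropic features and diverse heads, depend on $d$, and use width $k$. The billboard model is compared with other privacy models in [ABSSU24].

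**User-level privacy and margins:** Ghazi et al. [GKKMMZ23] obtain a generic $\sqrt m$ saving in the number of users when all examples come from one distribution. That argument does not cover users with different distributions and labeling rules. Dimension-independent private learning of a single halfspace is studied in [NUZ20, BCS20, BMS22], and [NUZ20] proves an item-level $\Omega(D/\epsilon)$ lower bound under pure DP.

**Boosting:** Our main algorithm boosts all tasks simultaneously, as [BBTUZ23] does without privacy for a shared set of coordinates. We use the entropy projections of [KW99], with weights capped as in [BB00, WGR07]. Private boosting appears in [DRV10, BCS20]. The new ingredient is a privately chosen *anchor*, which makes a single column useful to users with different heads. Its analysis uses a Gaussian shift, as in the proof of the dual Sudakov inequality [LT91].

**Learned covariances and fingerprinting:** Our convex program is related to multitask feature learning [AEP08] and log-determinant metric learning [DKJSD07]. Gaussian sampling is used as a privacy mechanism in [BBDS12, AKTVZ23], and regularization as a source of stability in [CMS11]. Our lower bounds adapt fingerprinting [BUV14] in its score-attack form [CWZ23].

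## 2 Preliminaries

User $i\in[n]$ holds $S_i=((x_{ij},y_{ij}))_{j\le m}\sim\mathcal D_i^m$, where $\|x_{ij}\|\le1$ and $y_{ij}\in\{\pm1\}$. Write $z_{ij}=y_{ij}x_{ij}$. Let $\mathcal U$ be the set of $d\times k$ matrices with orthonormal columns, and $\mathcal V$ the set of tuples $V=(v_1,\dots,v_n)$ with $\|v_i\|\le1$.

Fix $\rho\in(0,1]$ and set
$$D=\rho^{-2},\qquad M=\min\{m,D\},\qquad \ell=\lceil\log_2(8nm)\rceil .$$
In the normalization of [SZB25], $D=r^2\Gamma^2/\rho^2$. Throughout, $0<\epsilon\le1$, and $c,C$ denote absolute constants. Tildes hide powers of $\log(2nmD/\delta)$. They hide only powers of $\log(2nmD)$ in pure-DP results and in lower bounds.

The risk of $w$ for user $i$ is $L_i(w)=\Pr_{\mathcal D_i}[y\langle x,w\rangle\le0]$. The risk of a nonlinear classifier is defined in the same way. The *error* $L$ of an algorithm is the average risk of the $n$ final classifiers. The hinge risk is
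$$L^{\rm h}(U,V)=\frac1n\sum_i\mathbb E_{\mathcal D_i}\big(1-y\langle x,Uv_i\rangle/\rho\big)_+ .$$
An instance is *realizable* if $L^{\rm h}(U,V)=0$ for some $(U,V)\in\mathcal U\times\mathcal V$.

**Definition 1.** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta$ for all events $O$ and all $S,S'$ that differ in one user's dataset. It is *pure* if $\delta=0$.

**Billboard model.** The server publishes the output of a DP algorithm, and each user computes a classifier from that output and its own data. The algorithm has *width $p$* if it publishes $E\in\mathbb R^{d\times p}$ and every user's classifier has the form $w_i=Ev_i$.

## 3 Private Wide Embeddings

Selecting a rank-$k$ embedding in one step costs about $kD$ nats, so the exponential mechanism needs $kD/\epsilon$ users. We spread this information over $p$ columns of $kD/p$ nats each. If every column is useful by itself, the columns can be selected one at a time. Advanced composition then calls for only $\sqrt p\cdot kD/(p\epsilon)$ users.

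### 3.1 Reduction to a Single Scale

A *scale* is a positive integer $\mu$ with $t_\mu:=600\ell^4\mu\le m$. At scale $\mu$, define
$$Q=\Big\{q\in[0,1/t_\mu]^m:\sum_jq_j=1\Big\},\qquad z_i(q)=\sum_jq_jz_{ij},\qquad K_i=\{z_i(q):q\in Q\}.$$

**Definition 2.** A matrix $E$ *serves* user $i$ if $E^\top z\ne0$ for all $z\in K_i$. A matrix $U\in\mathcal U$ *explains* user $i$ if $\|U^\top z\|\ge\rho/2$ for all $z\in K_i$. Let $b_\mu(U)$ be the number of users that $U$ does not explain.

Set $\epsilon'=\epsilon/\ell$ and $\delta'=\min\{\delta,1/m\}/\ell$.

**Definition 3.** A mechanism has *cost $N$ at scale $\mu$* if:

- it is $(\epsilon',\delta')$-DP and outputs at most $t_\mu/\ell$ columns;
- for every dataset and every $U\in\mathcal U$, it leaves at most $2b_\mu(U)+N+n/m$ users unserved in expectation.

> **Algorithm 1: Multiscale embedding**
>
> **Require:** a smallest scale $\mu_0$, a budget $P$ with $t_{\mu_0}\le P\le m$, and a mechanism for each scale.
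>
> 1. For $\mu=\mu_0,2\mu_0,4\mu_0,\dots$ with $t_\mu\le P$, run the mechanism for scale $\mu$ to obtain $E_\mu$.
> 2. Publish the concatenation of the matrices $E_\mu$.
> 3. User $i$ finds the smallest scale $\mu$ at which $E_\mu$ serves it. Its head is the minimum-norm point of $E_\mu^\top K_i$, padded with zeros. If there is no such scale, its head is zero.

**Lemma 4.** *Suppose the mechanism for scale $\mu$ has cost $N_\mu$. Then Algorithm 1 is $(\epsilon,\delta)$-DP and has width at most $P$. For all $(U,V)\in\mathcal U\times\mathcal V$,*
$$\mathbb EL\le C\Big(\frac mPL^{\rm h}(U,V)+\frac{t_{\mu_0}}m+\frac1{nP}\sum_\mu t_\mu N_\mu\Big).$$
*At any scale $\mu\ge4D$, a standard Gaussian matrix with $100\mu\ell$ columns has cost $0$.*

Unless stated otherwise, we use this Gaussian matrix at all scales $\mu\ge4D$.

### 3.2 Main Algorithm

Put $a=2\sqrt{D/\mu}$. A natural candidate for a cheap column is $\xi+aUg$, with $\xi$ and $g$ standard Gaussian. It carries a signal of size $\mu^{-1/2}$ for every explained user. However, directions of $U$ that are irrelevant to a user may take large values on that user's examples and drown this signal.

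We therefore first publish a coarse anchor $G$, which approximates $aU$ on most users' examples. The column $\xi+(aU-G)g$ is bounded on those examples. It keeps its signal on any weighted average $z$ with $G^\top z=0$, and these are the only averages that still need to be served.

Call user $i$ *anchored by $(G,U)$* if $U$ explains $i$ and $\|(aU-G)^\top z_{ij}\|\le1$ for all $j$. Let $\mathrm{sc}(G)$ be the maximum, over $U\in\mathcal U$, of the number of users anchored by $(G,U)$.

> **Algorithm 2: Anchored boosting at scale $\mu$**
>
> **Parameters:** $\sigma^2=1/(2k+4\ell)$, $\ T=512\mu\ell^3$, $\ \kappa=1/(8\sqrt{\mu\ell})$, $\ \beta=\epsilon'/(16\sqrt{T\log(1/\delta')})$.
>
> 1. Sample $G$ with density proportional to $e^{\epsilon'\mathrm{sc}(G)/4}$ relative to $\mathcal N(0,\sigma^2)^{d\times k}$. Set $E\gets G$.
> 2. Repeat $T$ times:
>    - Call user $i$ *active* if $E$ does not serve it. For each active $i$, let $q_i$ maximize Shannon entropy over $\{q\in Q:E^\top z_i(q)=0\}$.
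>    - Say that $w\in\mathbb R^d$ *helps* an active user $i$ if $|\langle w,z_i(q_i)\rangle|>\kappa\max_j|\langle w,z_{ij}\rangle|$.
>    - Sample $w$ with density proportional to $\exp(\beta\cdot\#\{\text{users helped by }w\})$ relative to $\mathcal N(0,I+GG^\top)$. Append $w$ to $E$.
> 3. **Return** $E$.

**Lemma 5.** *For $\delta>0$ and $k\le\mu<4D$, Algorithm 2 has cost*
$$\widetilde O\Big(\frac{kD}\epsilon\Big(\frac1{\sqrt\mu}+\frac k\mu\Big)\Big).$$

**Theorem 6.** *Let $\delta>0$ and $600\ell^4k\le P\le m$. Algorithm 1, run with $\mu_0=k$ and Algorithm 2, is $(\epsilon,\delta)$-DP and has width at most $P$. For all user distributions and all $(U,V)\in\mathcal U\times\mathcal V$,*
$$\mathbb EL\le C\frac mPL^{\rm h}(U,V)+\widetilde O\Big(\frac km+\frac{kD}{n\epsilon}\cdot\frac{\sqrt{\min\{P,D\}}+k}{P}\Big).$$

The non-private term is $k/m$ even though the width may be as large as $m$. This is because each user fits its head on the narrowest block that serves it.

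### 3.3 A Polynomial-Time Algorithm

Algorithm 2 is information-theoretic. For $\mu\ge\sqrt{kD}$ we can replace it with one convex program. For $W\succ0$, define the convex functions
$$R(W)=\operatorname{tr}W-\log\det W-d,\qquad f_i(W)=\Big(1-\mu\min_{z\in K_i}z^\top Wz\Big)_+ .$$

> **Algorithm 3: Learned JL transform at scale $\mu$**
>
> **Parameters:** $p'=100\mu\ell$, $\ B=4kD/\mu$, $\ \lambda=96\sqrt{p'}\log(1/\delta')/\epsilon'$.
>
> 1. Minimize $\Phi(W)=\sum_if_i(W)+\lambda R(W)$ over $\{W\succ0:R(W)\le B\}$, to additive accuracy $1/\lambda$.
> 2. **Return** $p'$ independent samples from $\mathcal N(0,W)$ as columns.

No further noise is added. The randomness of the projection provides the privacy.

**Lemma 7.** *For $\delta>0$ and $\sqrt{kD}\le\mu<4D$, Algorithm 3 has cost $\widetilde O(kD/(\epsilon\sqrt\mu))$.*

**Theorem 8.** *Let $\delta>0$, $\mu_0=\lceil\sqrt{kD}\rceil$ and $t_{\mu_0}\le P\le m$. Algorithm 1, run with Algorithm 3, is $(\epsilon,\delta)$-DP and has width at most $P$. It takes polynomial time, given real arithmetic and Gaussian sampling. For all user distributions and all $(U,V)\in\mathcal U\times\mathcal V$,*
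$$\mathbb EL\le C\frac mPL^{\rm h}(U,V)+\widetilde O\Big(\frac{\sqrt{kD}}m+\frac{kD}{n\epsilon}\cdot\frac{\sqrt{\min\{P,D\}}}{P}\Big).$$

### 3.4 Pure Privacy

**Proposition 9.** *On realizable instances, a pure $\epsilon$-DP algorithm of width $k$ has expected error $\widetilde O(k/m+kD/(n\epsilon))$. Without a width restriction, pure $\epsilon$-DP allows expected error $\widetilde O(k/m+kDM/(nm\epsilon))$.*

**Comparison with [SZB25]:** Their term $\sqrt{D/m}$ is also what the classical margin bound gives a user who learns alone, so their guarantee is informative only for $m\gtrsim D$. On realizable instances, Theorem 6 is informative once $m\gtrsim k$. For $k^2\le m\le D$ it also improves their privacy term by a factor of $\sqrt m$, under approximate DP. On non-realizable instances the results are incomparable: they compete with the empirical margin loss, and we compete with a multiple of the hinge risk.

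## 4 Lower Bounds

**Theorem 10.** *Let $k,D\ge2$, $d\ge k+D$ and $\delta\le\epsilon/\sqrt{kD}$. Every $(\epsilon,\delta)$-DP billboard algorithm has the following worst-case expected error on realizable instances.*

*(a) In general, it is $\widetilde\Omega\big(\min\big\{\frac Mm,\ \frac km+\frac{kD\sqrt M}{nm\epsilon}\big\}\big)$.*

*(b) If $\delta=0$, it is $\widetilde\Omega\big(\min\big\{\frac Mm,\ \frac km+\frac{kDM}{nm\epsilon}\big\}\big)$.*

*(c) If the width is $p\le cD/\log^2(nD)$, then for every $m$ it is at least $c\min\big\{1,\frac{kD}{n\epsilon\sqrt p\,\log(nD)}\big\}$.*

*(d) If the width is $k$ and $D\ge C(k^2+\log^2(nD))$, then for every $m$ it is at least $c\min\big\{1,\frac{kD}{n\epsilon\log(nD)}\big\}$.*

In (c), each user's distribution has $Cp$ atoms. A head with $p$ parameters cannot memorize them, and further samples reveal nothing new. In (d), half of each user's distribution pins down all $k$ parameters of its head, so one informative atom per user suffices.

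**Corollary 11.** *Under the assumptions of Theorem 10, the following hold for realizable instances.*

1. *For $\delta=0$, the rate in (b) is minimax. For $\delta>0$ and $k^2\le M$, the rate in (a) is minimax.*
2. *Let $\delta>0$, $p\ge600\ell^4k$ and $P=\min\{p,m\}$, with $k^2\le P\le cD/\log^2(nD)$. The minimax error at width $p$ is*
$$\widetilde\Theta\Big(\min\Big\{1,\ \frac km+\frac{kD}{n\epsilon\sqrt P}\Big\}\Big).$$
3. *Under the condition on $D$ in (d), the minimax error at width $k$ is $\widetilde\Theta(\min\{1,k/m+kD/(n\epsilon)\})$.*

## 5 Conclusion

Under approximate user-level privacy, extra width can substitute for extra users. For $p\ge k^2$, an embedding of width $p$ needs a factor $\sqrt p$ fewer users than one of the true width $k$, until $p$ reaches $\min\{m,D\}$. This factor is optimal, and there is no such gain under pure privacy when $m\le D$.

Two questions remain. *(i) The cost of the anchor:* Is the term $k/\mu$ in Lemma 5 necessary for $k\ll\mu\ll k^2$? *(ii) Efficient algorithms with fewer examples:* Can the optimal number of users be attained in polynomial time when $m\ll\sqrt{kD}$?

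## References

- [ABSSU24] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: modeling and separations. arXiv:2412.12374.
- [AEP08] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.
- [AKTVZ23] D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust, and optimal. STOC 2023.
- [BB00] K. Bennett, E. Bredensteiner. Duality and geometry in SVM classifiers. ICML 2000.
- [BBDS12] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
- [BBL05] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: PS*, 2005.
- [BBTUZ23] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. arXiv:2209.03112.
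- [BCS20] M. Bun, M. Carmosino, J. Sorrell. Efficient, noise-tolerant, and private learning via boosting. COLT 2020.
- [Bha07] R. Bhatia. *Positive Definite Matrices*. Princeton, 2007.
- [BMS22] R. Bassily, M. Mohri, A. T. Suresh. Differentially private learning with margin guarantees. arXiv:2204.10376.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CMS11] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- [CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
- [DKJSD07] J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. ICML 2007.
- [DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
- [GKKMMZ23] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. arXiv:2309.12500.
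- [Gor88] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. GAFA Seminar, 1988.
- [JRSST21] P. Jain, J. Rush, A. Smith, S. Song, A. Thakurta. Differentially private model personalization. NeurIPS 2021.
- [KW99] J. Kivinen, M. Warmuth. Boosting as entropy projection. COLT 1999.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NUZ20] H. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. arXiv:1902.09009.
- [SYKHS23] Z. Shen, J. Ye, A. Kang, H. Hassani, R. Shokri. Share your representation only. arXiv:2309.05505.
- [SZB25] C. Snedeker, X. Zhou, R. Bassily. Private model personalization revisited. arXiv:2506.19220.
- [WGR07] M. Warmuth, K. Glocer, G. Rätsch. Boosting algorithms for maximizing the soft margin. NIPS 2007.

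## Appendix A. Technical Lemmas

We use three published facts.

- **VC bounds [BBL05].** Consider homogeneous halfspaces in $\mathbb R^p$ and $m$ i.i.d. examples. The expected uniform deviation between risk and training error is at most $C\sqrt{p/m}$. With probability at least $1-1/m$, every halfspace has risk at most twice its training error plus $Cp\log(2m)/m$.
- **Advanced composition [DRV10].** An adaptive composition of $T$ pure $\epsilon_0$-DP mechanisms is $\big(\epsilon_0\sqrt{2T\log(1/\delta')}+T\epsilon_0(e^{\epsilon_0}-1),\ \delta'\big)$-DP.
- **Gordon's inequality [Gor88].** Let $\mathcal T$ be a closed set of unit vectors, and let $\Xi\in\mathbb R^{d\times p}$ and $g\in\mathbb R^d$ be standard Gaussian. Then $\mathbb E\min_{u\in\mathcal T}\|\Xi^\top u\|\ge\sqrt{p-1}-\mathbb E\max_{u\in\mathcal T}\langle g,u\rangle$.

**Lemma 12 (Exponential mechanism).** *Let $f$ be a bounded score that changes by at most $1$ when one user changes. Let $\pi\propto e^{\beta f}\pi_0$, where $\pi_0$ is a fixed probability measure. Sampling from $\pi$ is $2\beta$-DP, and for every probability measure $\pi'$,*
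$$\mathbb E_\pi f\ge\mathbb E_{\pi'}f-\mathrm{KL}(\pi'\|\pi_0)/\beta .$$

*Proof.* Privacy is from [MT07]. By the Gibbs variational principle,
$$\beta\mathbb E_\pi f\ge\beta\mathbb E_\pi f-\mathrm{KL}(\pi\|\pi_0)=\log\mathbb E_{\pi_0}e^{\beta f}\ge\beta\mathbb E_{\pi'}f-\mathrm{KL}(\pi'\|\pi_0).\qquad\square$$

**Lemma 13.** *Suppose $W\succ0$ has at most $4\mu$ eigenvalues above $4$, and $z^\top Wz\ge1/(2\mu)$ on $K_i$. Then $100\mu\ell$ independent columns from $\mathcal N(0,W)$ serve user $i$ with probability at least $1-1/m$.*

*Proof.* Let $\Pi$ project onto the eigenvectors with eigenvalues above $4$. Let $\mathcal T=\{W^{1/2}z/\|W^{1/2}z\|:z\in K_i\}$. Since $K_i\subseteq\operatorname{conv}\{z_{ij}\}_j$, every $u\in\mathcal T$ satisfies
$$\langle g,u\rangle\le\|\Pi g\|+\sqrt{2\mu}\,\max_j|\langle g,(I-\Pi)W^{1/2}z_{ij}\rangle| .$$
The Gaussians in the maximum have variance at most $4$. Hence
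$$\mathbb E\max_{u\in\mathcal T}\langle g,u\rangle\le2\sqrt\mu+4\sqrt{\mu\ell}\le6\sqrt{\mu\ell}.$$

Write the output as $W^{1/2}\Xi$. By Gordon's inequality, $\min_{u\in\mathcal T}\|\Xi^\top u\|$ has mean at least $3\sqrt{\mu\ell}$. It is $1$-Lipschitz in $\Xi$, so it vanishes with probability at most $e^{-9\mu\ell/2}\le1/m$. $\square$

For $W,W'\succ0$, let $e^{s_1},\dots,e^{s_d}$ be the eigenvalues of $W^{-1}W'$, and put $\operatorname{dist}(W,W')=\|s\|_2$. This is a metric [Bha07, Chapter 6].

**Lemma 14.** *If $\operatorname{dist}(W,W')\le\eta:=\epsilon'/(16\sqrt p\log(1/\delta'))$, then $p$ samples from $\mathcal N(0,W)$ and $p$ samples from $\mathcal N(0,W')$ are $(\epsilon',\delta')$-indistinguishable.*

*Proof.* After a linear change of variables, $W=I$ and $W'=\operatorname{diag}(e^{-s_j})$ with $\|s\|_2\le\eta\le1$. Under $W$, the privacy loss is
$$\frac12\sum_{r\le p}\sum_j\big((e^{s_j}-1)g_{rj}^2-s_j\big),$$
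where the $g_{rj}$ are independent standard Gaussians. Its mean is at most $p\eta^2/2\le\epsilon'/2$.

Let $X$ be its centered part. We have $|e^{s_j}-1|/2\le|s_j|$, and $\log\mathbb Ee^{u(g^2-1)}\le2u^2$ for $|u|\le1/4$. Take $\alpha=4\log(1/\delta')/\epsilon'$, so that $\alpha\eta=1/(4\sqrt p)$. Then $\log\mathbb Ee^{\alpha X}\le2\alpha^2p\eta^2=1/8$, and
$$\Pr[X>\epsilon'/2]\le e^{1/8}\delta'^2\le\delta'.$$
The other direction is symmetric. $\square$

**Lemma 15 (Score attack).** *Let $\theta\sim\mathcal N(0,\tau^2I_N)$, and let $X_j=(A_j,A_j\theta+g_j)$ for $j\le n_0$. Here the $A_j$ are independent random matrices, independent of $\theta$, with $\mathbb EA_j^\top A_j=sI$, and the $g_j$ are independent standard Gaussian noise.*

*Suppose an algorithm is $(\epsilon,\delta)$-DP with respect to each of $X_2,\dots,X_{n_0}$, where $\delta\le\epsilon/\sqrt N$. Suppose it outputs a smooth function $F$ with bounded Hessian, $\|\nabla F\|\le\alpha_1$, and Laplacian $|\Delta F|\le2\alpha_2$. Then*
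$$\mathbb E[F(\theta)-F(0)]\le\tau^2\big(\alpha_2+\alpha_1\sqrt{Ns}+4(n_0-1)\epsilon\alpha_1\sqrt s\big).$$

*Proof.* Put $\Psi(\theta)=\int_0^1\nabla F(t\theta)\,dt$. Then $\langle\Psi(\theta),\theta\rangle=F(\theta)-F(0)$, $\|\Psi\|\le\alpha_1$ and $|\operatorname{div}\Psi|\le\alpha_2$.

Given the data and $F$, the vector $\theta$ is Gaussian. The gradient of its log-density is $-\theta/\tau^2+\sum_jY_j$, where $Y_j=A_j^\top g_j$. Integration by parts gives
$$\mathbb E[F(\theta)-F(0)]=\tau^2\Big(\mathbb E\operatorname{div}\Psi(\theta)+\sum_j\mathbb E\langle\Psi(\theta),Y_j\rangle\Big).$$
Each $Y_j$ has mean zero and covariance $sI$. So the term $j=1$ is at most $\alpha_1\sqrt{Ns}$.

For $j\ge2$, let $\Psi'$ come from a run with $X_j$ replaced by a fixed input. Condition on $\theta$ and the data, and apply DP to the positive and negative parts of $\langle\Psi(\theta),Y_j\rangle$. This gives
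$$\mathbb E\langle\Psi,Y_j\rangle\le\mathbb E\langle\Psi',Y_j\rangle+(e^\epsilon-1)\mathbb E|\langle\Psi',Y_j\rangle|+2\delta\alpha_1\mathbb E\|Y_j\| .$$
Since $Y_j$ is independent of $\Psi'(\theta)$, the right side is at most $2\epsilon\alpha_1\sqrt s+2\delta\alpha_1\sqrt{Ns}\le4\epsilon\alpha_1\sqrt s$. $\square$

## Appendix B. Missing Proofs for Section 3

### B.1 Proof of Lemma 4

There are at most $\ell$ scales, so privacy follows by basic composition. The width is at most $\sum_\mu t_\mu/\ell\le2P/\ell\le P$.

**Served users have small risk.** Suppose $E_\mu$ serves $i$, and let $v$ be the minimum-norm point of $E_\mu^\top K_i$. Then $\langle E_\mu v,z\rangle\ge\|v\|^2>0$ on $K_i$. So $E_\mu v$ makes fewer than $t_\mu$ training errors, because the average of any $t_\mu$ examples lies in $K_i$.

Consider the event that some $w$ in the column span of $E_\mu$ makes fewer than $t_\mu$ errors on $S_i$ but has $L_i(w)>Ct_\mu/m$. If the server's copy of $S_i$ is replaced by a fixed dataset, then $E_\mu$ is independent of $S_i$, and the VC bound gives this event probability at most $1/m$. By DP, its probability in the real run is at most $e/m+1/m\le4/m$.

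**Summing over scales.** A user first served at $\mu>\mu_0$ is unserved at $\mu/2$. A user never served is unserved at the largest scale, where $t_\mu>P/2$. Hence, except with probability $4\ell/m$,
$$L_i(w_i)\le C\Big(\frac{t_{\mu_0}}m+\frac1P\sum_\mu t_\mu\mathbf 1[E_\mu\text{ does not serve }i]\Big).\tag{1}$$

Fix the comparator $(U,V)$, and let $H_i=\sum_j(1-\langle Uv_i,z_{ij}\rangle/\rho)_+$. For $q\in Q$,
$$\|U^\top z_i(q)\|\ge\langle Uv_i,z_i(q)\rangle\ge\rho(1-H_i/t_\mu).$$
So $U$ explains $i$ unless $t_\mu<2H_i$. Summing a geometric series gives $\sum_\mu t_\mu b_\mu(U)\le4\sum_iH_i$, and the right side has expectation $4nmL^{\rm h}(U,V)$. The error bound follows by averaging (1) over $i$ and using Definition 3 with $\sum_\mu t_\mu\le2P$.

**Large scales.** If $\mu\ge4D$, an explained user has $\|z\|^2\ge1/\mu$ on $K_i$. Lemma 13 with $W=I$ gives cost $0$. $\square$

### B.2 Proofs of Lemma 5 and Theorem 6

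The output has $k+T\le t_\mu/\ell$ columns.

**Privacy.** The score $\mathrm{sc}$ is a maximum of counts, so it has sensitivity $1$. Step 1 is therefore $\epsilon'/2$-DP. Given the earlier columns, whether $w$ helps user $i$ depends only on $S_i$. So each later round is $2\beta$-DP, and by advanced composition these rounds together are $(\epsilon'/2,\delta')$-DP.

Let $b'=n-\mathrm{sc}(G)$.

**Claim 1.** *For every $U\in\mathcal U$,*
$$\mathbb Eb'\le b_\mu(U)+1+\frac{16kD(k+2\ell)}{\mu\epsilon'}.$$

Let $\pi'$ be the law of $G=aU+\sigma\Xi$, with $\Xi$ standard Gaussian. Its KL divergence from the base measure is $a^2k/(2\sigma^2)=4kD(k+2\ell)/\mu$.

Under $\pi'$, the variable $\|(aU-G)^\top z_{ij}\|^2$ is stochastically dominated by $\sigma^2\chi_k^2$. A Chernoff bound gives
$$\Pr[\chi^2_k>2k+4\ell]\le2^{k/2}e^{-k/2-\ell}\le1/(nm).$$
Thus $\mathbb E_{\pi'}\mathrm{sc}(G)\ge n-b_\mu(U)-1$, and Lemma 12 proves the claim.

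Now condition on $G$. Let $U'$ attain $\mathrm{sc}(G)$, so that all but $b'$ users are anchored by $(G,U')$.

**Claim 2.** *A round that starts with $A$ active users helps at least $(A-b')/2-\psi$ of them in expectation, where $\psi=2kD/(\mu\beta)$.*

Let $\xi\sim\mathcal N(0,I_d)$ and $g\sim\mathcal N(0,I_k)$ be independent. The base measure is the law of $\xi-Gg$. Let $\pi'$ be the law of $w=\xi+(aU'-G)g$. By conditioning on $g$ and data processing, its KL divergence from the base measure is at most $\mathbb E\|aU'g\|^2/2=2kD/\mu$. This bound does not depend on the norm of $G$.

Let $i$ be active and anchored, and put $z=z_i(q_i)$. Since $E$ contains $G$, we have $G^\top z=0$. So under $\pi'$ the centered Gaussian $\langle w,z\rangle$ has variance at least $a^2\|U'^\top z\|^2\ge1/\mu$. Hence
$$\Pr\big[|\langle w,z\rangle|\le1/(4\sqrt\mu)\big]\le1/4 .$$
Since $i$ is anchored, each $\langle w,z_{ij}\rangle$ has variance at most $2$. Hence
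$$\Pr\big[\max_j|\langle w,z_{ij}\rangle|>2\sqrt\ell\big]\le2me^{-\ell}\le1/4 .$$
Outside these two events, $w$ helps $i$. Lemma 12 proves the claim.

**Claim 3.** *Each user is helped at most $J=128\mu\ell^2$ times.*

Suppose $w$ helps $i$, and $i$ stays active with new maximizer $q'$. Then $\langle w,z_i(q')\rangle=0$, so
$$\kappa\max_j|\langle w,z_{ij}\rangle|<|\langle w,z_i(q_i)-z_i(q')\rangle|\le\|q_i-q'\|_1\max_j|\langle w,z_{ij}\rangle| .$$
Thus $\|q_i-q'\|_1>\kappa$. The vector $q'$ was feasible when $q_i$ was chosen, and entropy is $1$-strongly concave with respect to $\|\cdot\|_1$. So the maximum entropy falls by at least $\kappa^2/2=1/(128\mu\ell)$. It never increases and lies in $[0,\ell-1]$. Allowing one last help that makes the user inactive proves the claim.

**Conclusion.** Split the $T=4J\ell$ rounds into $\ell$ phases of $4J$ rounds. Suppose a phase starts with $A$ active users and ends with $A'$. The active set only shrinks, so Claims 2 and 3 give
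$$J\,\mathbb EA\ge4J\Big(\frac{\mathbb EA'-b'}2-\psi\Big).$$
Equivalently, $\mathbb EA'\le\mathbb EA/2+b'+2\psi$. After $\ell$ phases, at most $n2^{-\ell}+2b'+4\psi$ users are active in expectation. By Claim 1, the cost is at most
$$2+\frac{32kD(k+2\ell)}{\mu\epsilon'}+\frac{128kD\sqrt{T\log(1/\delta')}}{\mu\epsilon'} .$$
This proves Lemma 5.

For Theorem 6, we have $t_\mu N_\mu=\widetilde O(kD(\sqrt\mu+k)/\epsilon)$, and only scales $\mu\le\min\{P,4D\}$ contribute. Apply Lemma 4. $\square$

### B.3 Proofs of Lemma 7 and Theorem 8

**Privacy.** Each $f_i$ is $1$-Lipschitz with respect to $\operatorname{dist}$. Indeed, $\operatorname{dist}(W,W')=\eta$ implies $W'\succeq e^{-\eta}W$, and hence $1-f_i(W')\ge e^{-\eta}(1-f_i(W))$.

Let $\widehat W$ be the exact minimizer. First-order optimality shows that every feasible $W'$ satisfies
$$\Phi(W')-\Phi(\widehat W)\ge\lambda\sum_j(e^{s_j}-1-s_j),\tag{2}$$
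where the $e^{s_j}$ are the eigenvalues of $\widehat W^{-1}W'$. The sum is the Bregman divergence of $R$.

Let $\widehat W'$ be the exact minimizer on a neighboring dataset. Add (2) for the two objectives. All terms on the left cancel except those of the changed user, so
$$\lambda\|s\|_2^2\le\lambda\sum_j(e^{s_j}+e^{-s_j}-2)\le2\|s\|_2 .$$
Therefore $\operatorname{dist}(\widehat W,\widehat W')\le2/\lambda$.

For the computed matrix $W$, (2) gives $\sum_j(e^{s_j}-1-s_j)\le\lambda^{-2}$. This forces $|s_j|\le1$, and on that interval $e^s-1-s\ge s^2/3$. So $\operatorname{dist}(W,\widehat W)\le2/\lambda$. The computed matrices on neighboring datasets are thus within distance $6/\lambda$, and Lemma 14 applies.

**Utility.** For $U\in\mathcal U$, let $W^*=I+a^2UU^\top$. Then $R(W^*)\le ka^2=B$, and $f_i(W^*)=0$ for every explained user. Since $0\le f_i\le1$ and $R\ge0$,
$$\sum_if_i(W)\le b_\mu(U)+\lambda B+1 .$$
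Hence all but $2b_\mu(U)+2\lambda B+2$ users have $z^\top Wz\ge1/(2\mu)$ on $K_i$.

An eigenvalue above $4$ contributes more than $1$ to $R(W)$. There are therefore at most $B\le4\mu$ such eigenvalues, where we used $\mu\ge\sqrt{kD}$. By Lemma 13, the cost is at most $2\lambda B+2=\widetilde O(kD/(\epsilon\sqrt\mu))$. Lemma 4 now gives the error bound of Theorem 8.

**Running time.** A convex quadratic program computes $f_i$ and a subgradient. Another computes each user's head. The feasible set contains the Frobenius ball of radius $1/2$ around $I$, and its matrices have eigenvalues at most $2B+2$. So the ellipsoid method reaches accuracy $1/\lambda$ in polynomial time. $\square$

### B.4 Proof of Proposition 9

We may assume $t_k\le m$, since otherwise both bounds are trivial. At any scale, apply Lemma 12 with $\beta=\epsilon'/2$, base measure $\mathcal N(0,\sigma^2)^{d\times k}$ and $\sigma^2=\rho^2/(8\ell)$. The score is the number of users served.

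Compare with the law of $U+\sigma\Xi$, whose KL divergence from the base measure is $4kD\ell$. Suppose $U$ explains $i$. Normalizing the minimum-norm point of $U^\top K_i$ gives a unit vector $v$ with $\langle Uv,z\rangle\ge\rho/2$ on $K_i$. With probability at least $1-me^{-\ell}\ge1-1/n$, we have $\sigma\langle\Xi v,z_{ij}\rangle>-\rho/2$ for all $j$, and then $i$ is served. So the cost is at most $1+8kD\ell/\epsilon'$.

Apply Lemma 4 with $\mu_0=k$. For the first bound, take $P=t_k$ and use this mechanism at the single resulting scale. For the second, take $P=m$ and use it at the scales below $4D$. $\square$

## Appendix C. Missing Proofs for Section 4

### C.1 The non-private term

Let $r=\min\{k,\lfloor D\rfloor,m+1\}\ge2$. Every user sees each of $e_2,\dots,e_r$ with probability $1/(2m)$, and sees $e_1$ otherwise. Each user labels these $r$ points by its own independent uniform signs. The instance is realizable, with margin $r^{-1/2}\ge\rho$.

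Each of $e_2,\dots,e_r$ is missing from a user's sample with probability at least $1/2$, and its label is then independent of all the data. So the expected error is at least
$$\frac{r-1}{8m}=\Omega\Big(\frac{\min\{k,M\}}m\Big).\tag{3}$$

### C.2 Common setup

Let $\Lambda=C_0\log(nD)$ for a large constant $C_0$. Put $d_0=\lfloor D/18\rfloor$ and $\tau^2=\Lambda/d_0$. We may assume $d_0\ge400\Lambda^2$. In (c) and (d) this follows from the hypotheses. In (a) and (b), if it fails then $D=\widetilde O(1)$ and (3) suffices.

Work in $\mathbb R^k\oplus\mathbb R^{d_0}$, with $e_1$ in the first summand. We specify only the law of $z=yx$, and take $y$ uniform and independent of $z$. For $u\in\mathbb R^{d_0}$, define the odd map
$$\phi(u)=\big(0,\ u/\max\{3\sqrt{d_0},\|u\|\}\big).$$

Call a pair $(\theta,u)$ *typical* if $\|\theta\|\le2\sqrt\Lambda$, $\|u\|\le3\sqrt{d_0}$ and $\langle\theta,u\rangle\ge2\sqrt\Lambda$. For a typical pair and a unit vector $v\in\mathbb R^k$, the vector
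$$w(v,\theta)=\big(v/\sqrt2,\ \theta/\sqrt{8\Lambda}\big)$$
has norm at most $1$ and satisfies $\langle w(v,\theta),\phi(u)\rangle\ge1/\sqrt{18d_0}\ge\rho$. If $\theta\sim\mathcal N(0,\tau^2I)$ and $u\sim\mathcal N(\theta,I)$, Gaussian tail bounds show that the pair is atypical with probability at most $4e^{-c\Lambda}\le1/(100nD)$.

In each part we analyze an *ideal* random instance and then *repair* it to make it realizable. The two experiments will agree with probability at least $0.99$. A lower bound averaged over repaired instances holds for at least one of them. Users not declared *hard* have the point mass at $e_1$.

Let $h:\mathbb R^{d_0}\to[-1,1]$ be odd, and put $F_h(\theta)=\mathbb Eh(\theta+g)$ with $g$ standard Gaussian. Then $F_h(0)=0$, and
$$\nabla F_h(\theta)=\mathbb E[h(\theta+g)g],\qquad\Delta F_h(\theta)=\mathbb E[h(\theta+g)(\|g\|^2-d_0)].$$
So Lemma 15 applies with $\alpha_1=1$ and $\alpha_2=\sqrt{d_0}$. Suppose
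$$1\le s\le\frac{d_0}{400\Lambda^2},\qquad n_0=\Big\lceil\frac{d_0}{10\Lambda\epsilon\sqrt s}\Big\rceil .\tag{4}$$
Let each of $n_0$ users hold an independent number of samples from $\mathcal N(\theta,I)$, with mean $s$. If $h$ is DP with respect to all users but the first, Lemma 15 gives
$$\mathbb EF_h(\theta)\le\tfrac1{10}+\tfrac25=\tfrac12 .\tag{5}$$

### C.3 Proof of Theorem 10(a) and (b)

Take $s=\min\{m,\lfloor d_0/(400\Lambda^2)\rfloor\}=\widetilde\Omega(M)$, and take $n_0$ as in (4). Declare $\min\{n,kn_0\}$ users hard, and divide them into at most $k$ groups of size at most $n_0$. Each group gets an independent $\theta\sim\mathcal N(0,\tau^2I)$. With probability $s/m$, a hard user's example is *informative* and equals $\phi(u)$ with $u\sim\mathcal N(\theta,I)$. Otherwise it is $e_1$.

The repair replaces atypical examples by $e_1$. Each group is then realized by $w(e_1,\theta)$, or by $e_1$ if $\|\theta\|>2\sqrt\Lambda$. The remaining users can use the first group's classifier. So all classifiers lie in a $k$-dimensional subspace. The training data and one test point contain at most $ns+1\le nD$ informative examples in expectation, so the two experiments agree with probability at least $0.99$.

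**Part (a).** Fix a hard user and number it first in its group. Let $\chi$ be its classifier, and put
$$h(u)=\big(\chi(\phi(u))-\chi(-\phi(u))\big)/2.$$
This odd function is DP with respect to the other users. Data outside the group are independent of $\theta$ and can be treated as internal randomness. The error on an informative test point is at least $(1-F_h(\theta))/2$. By (5), its mean is at least $1/4$, and at least $1/5$ after repair. The expected error is therefore at least
$$\frac s{5m}\min\Big\{1,\frac{kn_0}n\Big\}.\tag{6}$$
Together with (3), this proves (a).

**Part (b).** Use the same instance with $n_0=\lceil d_0/(10\Lambda\epsilon)\rceil$. The first user's data carry at most $s\Lambda/2$ nats of information about $\theta$. By group privacy, the billboard carries at most $(n_0-1)\epsilon$ further nats.

For fixed $h$, the function $F_h$ is odd and $1$-Lipschitz. So $F_h(\theta)$ is centered and sub-Gaussian with variance proxy $\tau^2$. The Donsker–Varadhan inequality gives
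$$\mathbb EF_h(\theta)\le\sqrt{2\tau^2I(\theta;h)}\le\sqrt{\tfrac1{400}+\tfrac15}<\tfrac12 .$$
Hence (6) holds with this $n_0$, and with (3) it proves (b). $\square$

### C.4 Proof of Theorem 10(c)

Take $s=C_1p$, with the integer $C_1$ large enough that the expected VC deviation on $s$ points is at most $1/20$. The hypothesis on $p$ ensures the condition on $s$ in (4). Form groups as in part (a).

Each hard user now draws $u_1,\dots,u_s\sim\mathcal N(\theta,I)$ once. Its distribution is uniform on $\phi(u_1),\dots,\phi(u_s)$. If any pair is atypical, the repair gives every user the point mass at $e_1$. A user's $m$ examples are a randomized function of its $s$ atoms. So the embedding $E$ is DP with respect to each user's atoms, whatever $m$ is.

Fix a hard user, numbered first. Let $E'$ be the embedding obtained when its dataset is replaced by a fixed one. Let $\hat v$ minimize $L_1(E'v)$, and put $h(u)=\operatorname{sign}\langle E'\hat v,\phi(u)\rangle$. By (5), $E'\hat v$ has expected error at least $1/4$ on a fresh point $\phi(u)$ with $u\sim\mathcal N(\theta,I)$.

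Given $\theta$ and $E'$, the user's atoms are i.i.d., and $L_1$ is the empirical error on them. The VC bound gives
$$\mathbb E\min_vL_1(E'v)\ge\tfrac14-\tfrac1{20}=\tfrac15 .$$
Since $\delta\le D^{-1/2}\le0.01$, DP gives $\mathbb E\min_vL_1(Ev)\ge(1/5-\delta)/e\ge0.06$. After repair the bound is $0.05$. So the expected error is at least $0.05\min\{1,kn_0/n\}$. $\square$

### C.5 Proof of Theorem 10(d)

Let $\Theta\sim\mathcal N(0,\tau^2)^{d_0\times k}$ and $\eta=1/(20k)$. Declare $n_1=\min\{n,\lceil kd_0/(40\Lambda\epsilon)\rceil\}$ users hard. Hard user $i$ draws a uniform unit vector $v_i\in\mathbb R^k$ and one point $u_i\sim\mathcal N(\Theta v_i,I)$. Its distribution is an equal mixture of:

- the atom $\phi(u_i)$;
- the point $((\eta v_i+\omega)/2,\,0)$, where $\omega$ is a uniform unit vector orthogonal to $v_i$.

Suppose all pairs $(\Theta v_i,u_i)$ are typical and $\|\Theta e_1\|\le2\sqrt\Lambda$. Since $D\ge3200k^2$, we have $\eta/\sqrt8\ge\rho$, so $w(v_i,\Theta v_i)$ realizes hard user $i$. The vector $w(e_1,\Theta e_1)$ realizes the others. All these vectors lie in one $k$-dimensional subspace. In the remaining case, the repair gives every user the point mass at $e_1$.

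Let $\zeta=1/(10\sqrt k)$. Define $h_E(v,u)=1$ if the column span of $E$ contains some $(v',w')$ with $\|v'-v\|\le\zeta$ and $\langle w',u\rangle>0$. Otherwise define $h_E(v,u)=0$.

**Claim 1.** *If $h_E(v_i,u_i)=0$, every head has risk at least $1/22$ for user $i$.*

Suppose $(\alpha v_i+\nu,w')$ lies in the span, with $\nu\perp v_i$, and has risk below $1/22$. Then $\langle w',u_i\rangle>0$, and $\Pr[\eta\alpha+\langle\nu,\omega\rangle\le0]<1/11$. Symmetry of $\omega$ forces $\alpha>0$, so we may rescale to $\alpha=1$.

The variable $\langle\nu,\omega\rangle$ is symmetric, with variance $\|\nu\|^2/(k-1)$ and kurtosis at most $3$. By the Paley–Zygmund inequality, it is at most $-\|\nu\|/(2\sqrt k)$ with probability at least $3/32>1/11$. Hence $\|\nu\|\le2\eta\sqrt k=\zeta$, and so $h_E(v_i,u_i)=1$.

Now put $F_E(\Theta)=\mathbb E_{v,g}\,h_E(v,\Theta v+g)$, with $v$ a uniform unit vector and $g$ standard Gaussian.

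**Claim 2.** *Every $E$ with $k$ columns has $F_E(0)\le0.6$.*

Fix $u$. We find a unit vector $\pi$ such that $h_E(v,u)=1$ implies $\langle v,\pi\rangle\ge-\zeta$.

- If the top $k\times k$ block of $E$ is singular, take $\pi$ orthogonal to its range.
- Otherwise the span of $E$ is the graph of a linear map $A$. Take $\pi$ in the direction of $A^\top u$. (If $A^\top u=0$, then $h_E(\cdot,u)=0$.)

At $\Theta=0$ the vectors $v$ and $u$ are independent. Since $\Pr[|\langle v,\pi\rangle|\le\zeta]\le\zeta\sqrt k$, we get $F_E(0)\le1/2+\zeta\sqrt k=0.6$.

**Conclusion.** Fix a hard user, numbered first, and define $E'$ as in Appendix C.4. We have $\nabla F_{E'}=\mathbb E[h_{E'}\,gv^\top]$, which has Frobenius norm at most $k^{-1/2}$ by Cauchy–Schwarz. Also $|\Delta F_{E'}|\le\sqrt{2d_0}$.

Apply Lemma 15 with $A_j:\Theta\mapsto\Theta v_j$, $N=kd_0$, $s=1/k$, $\alpha_1=k^{-1/2}$ and $\alpha_2=\sqrt{d_0}$. With Claim 2, this gives
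$$\mathbb EF_{E'}(\Theta)\le0.6+\frac\Lambda{d_0}\Big(2\sqrt{d_0}+\frac{4(n_1-1)\epsilon}k\Big)\le0.8 .$$

Given $\Theta$, the pair $(v_1,u_1)$ is independent of $E'$. So $h_{E'}(v_1,u_1)=0$ with probability at least $1/5$. By DP, $h_E(v_1,u_1)=0$ with probability at least $0.06$. With probability at least $0.05$, this happens and no repair is needed. By Claim 1, the expected error is $\Omega(n_1/n)$. $\square$

### C.6 Proof of Corollary 11

Error $\widetilde O(M/m)$ is always attainable. Use Lemma 4 with $\mu_0=\lceil4D\rceil$ and $P=m$ if $t_{\mu_0}\le m$, and the trivial bound $1$ otherwise. If $m<t_k$, this already gives all the claimed upper bounds. Otherwise, the remaining upper bounds are Proposition 9 and Theorem 6, with $P=m$ or $P=\min\{p,m\}$.

The lower bounds in item 1 are Theorem 10(a) and (b). In item 2, use (a) if $p\ge m$, and use (c) with (3) if $p<m$. In item 3, use (d) with (3). $\square$
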